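\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newcommand\diag{\textnormal{diag}}
\newcommand\tr{\textnormal{tr}}
\newcommand\var{\textnormal{var}}
\newcommand\cov{\textnormal{cov}}
\newcommand\bone{{\bf 1}}
\newcommand\cI{\mathcal{I}}
\newcommand\cG{\mathcal{G}}
\newcommand\cD{\mathcal{D}}
\newcommand\cB{\mathcal{B}}
\newcommand\hx{\hat{x}}
\newcommand\hw{\hat{w}}
\newcommand\wo{w^\circ}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Local equivalence of latent Gaussian models and\\
linear mixed models under small leverage,\\
with applications in autoregressive modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
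We study $n$ non-Gaussian observations which are conditionally independent given a latent Gaussian vector. No stationarity, smoothness or sparsity is required of its covariance matrix. We assume that the observation density is known and regular, that the latent means and variances are bounded, that the leverages are $O(n^{-\alpha})$ for some $\alpha>0$, however small, and that the latent variables can be recovered from the data at a polynomial rate. The last assumption follows from the others for Poisson, logistic and stochastic volatility models. We prove that the Fisher information is asymptotically equal to that of an explicit weighted linear mixed model, in every direction in which the leverages change little relative to the information. If, in addition, no single observation is influential, the two models are locally asymptotically equivalent in the sense of Le Cam. The observation density then matters only through its Fisher information function. For a first order autoregression with bounded mean and variance and coefficient $1-O(n^{-\alpha})$, all the conditions on the latent law hold. In this regime, the information formulas and the optimal partial noncentering of the mean for the Gaussian AR(1) plus noise model carry over to stochastic volatility, with noise variance 2.
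\\[2mm]
Mathematical subject classification numbers: 62B15, 62F12, 62J12, 62M10, 15A09
\end{abstract}

\section{Introduction}
Latent Gaussian models are used throughout econometrics, biostatistics and spatial statistics. When the observations are also Gaussian, the information about the parameters and the speed of the usual fitting algorithms can be expressed through the inverse of a single matrix. \cite{Pitt1999} obtain convergence rates of the Gibbs sampler for the AR(1) plus noise model, and \cite{Tan2017} finds the partially noncentered parametrizations which are optimal for the EM algorithm \citep[see also][]{Wang2026}. To study them, \cite{Tan2018} derives the inverse of the relevant tridiagonal matrix in closed form, with its row sums and traces. A main use of such formulas is as a guide to non-Gaussian models, whose likelihood is an intractable integral. This raises the question of when a non-Gaussian model really behaves like a linear Gaussian one, and like which one.

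Linear Gaussian approximations underlie penalized quasi-likelihood \citep{Breslow1993}, importance sampling for state space models \citep{Durbin1997} and integrated nested Laplace approximations \citep{Rue2009}. However, the resulting approximations to the likelihood can be seriously biased when the latent dimension is large \citep{Breslow1995, Shun1995}, so they do not settle the question. \cite{Jiang2022} find the asymptotic information in generalized linear mixed models with large independent groups. \cite{Grama1998, Grama2002} prove that non-Gaussian regression is asymptotically equivalent to Gaussian regression if the regression function has H\"older smoothness above $1/2$, which excludes the paths of an Ornstein--Uhlenbeck process. For diffusions and fractional Brownian motion in Gaussian noise, sharp results are given by \cite{Gloter2001}, \cite{Reiss2011} and \cite{Szymanski2023}. For stochastic volatility, \cite{Hoffmann2002} and \cite{Chong2024} determine optimal rates. The principle that an observation density matters only through its Fisher information is known for low rank matrix models \citep{Lesieur2015, Perry2018}, where each entry of the signal is vanishingly small. All these results rely on a particular structure of the signal.

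In this article, we consider the model
\begin{equation} \label{model}
x \sim N(\mu_\theta, \Sigma_\theta), \qquad y_i \mid x \sim p(\cdot \mid x_i) \text{ independently} \quad (i=1,\dots,n),
\end{equation}
where $p$ is known and $\Sigma_\theta$ is a general positive definite matrix. Let $J(u)$ be the Fisher information of $p(\cdot\mid u)$ about $u$. We compare \eqref{model} with a linear mixed model in which $x_i$ is observed in Gaussian noise of variance $1/J(\hx_i)$, where $\hx$ is a pilot estimate computed from a very noisy side observation. Our main assumption is that the \emph{leverages}, which are the diagonal elements of $\Sigma(I+\Sigma)^{-1}$, are $O(n^{-\alpha})$ for some $\alpha>0$. Their sum, the effective dimension of $x$, may thus be of order $n^{1-\alpha}$. We also assume that $p$ is regular, that the $x_i$ have bounded means and variances, and that they can be recovered from $y$.

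Theorem \ref{thm_info} shows that the ratio of the Fisher informations of the two models tends to one, in every direction in which the leverages change little relative to the information. Theorem \ref{thm_equiv} shows that if, moreover, no single observation is influential, then the Le Cam distance between the two models tends to zero on finite dimensional neighborhoods of bounded information. The limit experiment need not be normal.

The proofs do not approximate the likelihood integral. We write the score as the conditional expectation of a quadratic form, show that the side observation adds almost no information, and show that the quadratic form is almost observable once the side observation is given. Section \ref{sec_appl} describes some applications and Section \ref{sec_def} gives the assumptions. Sections \ref{sec_side} to \ref{sec_equiv} contain the general results. In Section \ref{sec_ar}, we use the structure of the tridiagonal inverse to verify the assumptions for persistent autoregressions.

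\section{Applications} \label{sec_appl}
We first describe some models of the form \eqref{model}.

In a generalized linear mixed model, $\mu = X\beta$, $\Sigma$ is the covariance matrix of the random part of the linear predictor, and $y_i$ is, for instance, Poisson with mean $e^{x_i}$ or Bernoulli with log odds $x_i$. In spatial applications, $\Sigma$ comes from a conditional autoregression or a Mat\'ern field \citep{Diggle1998}. Standard errors are often computed from a working linear model with weights $J(x_i)$. Corollary \ref{cor_pql} gives conditions under which the expected information of this working model is asymptotically the true information about $\beta$ and a scale parameter.

In the stochastic volatility model, $x$ is an AR(1) process and $y_i\mid x \sim N(0,e^{x_i})$. Here $J=1/2$ is constant. As $\log y_i^2$ is the sum of $x_i$ and an independent noise of variance $\pi^2/2$, the model is often treated as an AR(1) plus noise model with that noise variance \citep{Harvey1994}. We will see that the variance which describes the likelihood is $1/J=2$. Duration models in which $y_i$ is exponential with mean $e^{x_i}$ are similar, with $J=1$. In the count model of \cite{Zeger1988} with a log-normal latent process, $J(u)=e^u$ is not constant.

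\section{The working linear model} \label{sec_def}
All limits are as $n\to\infty$. The density $p$ is fixed, while $\mu_\theta$ and $\Sigma_\theta$ depend on $n$ in an arbitrary way. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm, $e_i$ for the unit vectors, and $|\diag A|^2=\sum_i A_{ii}^2$.

\begin{definition} \label{def_reg}
The density $p$ is regular if it is positive, three times continuously differentiable in its parameter, and for each $q\geq1$ there is a constant $C_q$ such that
\begin{equation*}
\int |\partial_v^k \log p(y\mid v)|^q\, p(y\mid u)\,dy \leq C_q e^{C_q(|u|+|v|)} \quad (k=1,2,3), \qquad J(u)\geq e^{-C_1(1+|u|)},
\end{equation*}
for all real $u$ and $v$. Here $dy$ denotes the dominating measure.
\end{definition}
\noindent We assume throughout that $p$ is regular, as are all the densities in Section \ref{sec_appl}. Let $\psi(y,u)=\partial_u\log p(y\mid u)$ and $\omega(y,u)=-\partial_u\psi(y,u)$. Write $\psi_i=\psi(y_i,x_i)$, $\omega_i=\omega(y_i,x_i)$ and $J(x)=\diag\{J(x_i)\}$. Regularity permits differentiation under the integral sign. Hence $E(\psi_i\mid x)=0$ and $E(\psi_i^2\mid x)=E(\omega_i\mid x)=J(x_i)$, and $J$ and $J'$ grow at most exponentially.

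\begin{definition} \label{def_G}
A dot denotes the derivative with respect to $\theta$ in a given direction. Let $R=(I+\Sigma)^{-1}$, $H=I-R$, $h=\max_i H_{ii}$ and $M=R\dot\mu\dot\mu^TR+\dot HR^{-1}\dot H$. For a positive diagonal matrix $D$, the Fisher information of $N(\mu,\Sigma+D^{-1})$ is
\begin{equation*}
\cG(D)=\dot\mu^T(\Sigma+D^{-1})^{-1}\dot\mu+\tfrac12\tr[\{(\Sigma+D^{-1})^{-1}\dot\Sigma\}^2].
\end{equation*}
We write $G=\cG(I)$.
\end{definition}
\noindent The function $\cG$ is increasing, and $\cG(\kappa D)\leq\kappa^2\cG(D)$ for $\kappa\geq1$. Since $\dot H=R\dot\Sigma R$,
\begin{equation} \label{Mtrace}
|R\dot\mu|^2+\|\dot H\|_F^2\leq \tr (M)\leq\tr(R^{-1}M)=\dot\mu^TR\dot\mu+\tr\{(\dot HR^{-1})^2\}\leq 2G.
\end{equation}
We use the following conditions, in which $K$, $K_q$ and $\alpha>0$ do not depend on $n$.
\begin{enumerate}
\item[(A)] $|\mu_i|\leq K$ and $\Sigma_{ii}\leq K$ for all $i$, and $h\leq Kn^{-\alpha}$.
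\item[(B)] There are functions $\tilde x_i(y)$, which may depend on $\theta$, such that $\|\tilde x_i-x_i\|_q\leq K_qn^{-\alpha}$ for all $i$ and $q$.
\item[(C)] $|\diag\dot H|^2\leq Kn^{-\alpha}G$.
\item[(D)] $\max_i M_{ii}\leq Kn^{-\alpha}G$.
\end{enumerate}
In view of \eqref{Mtrace}, (C) says that the diagonal of $\dot H$ accounts for a small part of the information, and (D) says the same of each single observation. Only (B) involves $p$, and it usually follows from (A).

\begin{property} \label{prop_B}
Condition (A) implies (B), with $\alpha/3$ in place of $\alpha$, in each of these cases.
\begin{enumerate}[(i)]
\item $\omega(y,u)\geq e^{-C(1+|u|)}$ for all $y$ and $u$, as in the Poisson and logistic models.
\item There is a statistic $t$ with $E\{t(y_i)\mid x\}=x_i$ and $E\{|t(y_i)|^q\mid x\}\leq C_qe^{C_q|x_i|}$ for all $q$, as in the Gaussian, stochastic volatility and duration models.
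\end{enumerate}
\end{property}
\begin{proof}
By \cite{Brascamp1976}, a density proportional to $e^{-F}$ on a convex set, with $\nabla^2F\succ0$, has covariance at most $E\{(\nabla^2F)^{-1}\}$. In case (i), this gives $\var(x_i\mid y)\leq hE(1+\max_j\omega_j^{-1}\mid y)$, and every moment of the maximum is $n^{o(1)}$. The law of $x_i$ given $y$ is log-concave, so its $q$th absolute central moment is at most $C_q\var(x_i\mid y)^{q/2}$. Take $\tilde x=E(x\mid y)$.

In case (ii), let $t$ be the vector of the $t(y_i)$ and $\tilde x=\mu+H(t-\mu)$. Then $\tilde x-x=H(t-x)-R(x-\mu)$ and $H^2+R\Sigma R=H$. The Marcinkiewicz--Zygmund inequality, applied given $x$, yields $\|\tilde x_i-x_i\|_q\leq C_qh^{1/2}$.
\end{proof}

\begin{definition} \label{def_work}
Let $\lambda=\exp\{-(\log n)^{3/4}\}$ and fix a reference value $\theta_0$. The working model consists of observing $(z,w)$, where $x\sim N(\mu_\theta,\Sigma_\theta)$ and
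\begin{equation*}
z\mid x\sim N(x,\lambda^{-1}I), \qquad w\mid x,z\sim N(x,W^{-1}), \qquad W=J(\hx), \qquad \hx=E_{\theta_0}(x\mid z).
\end{equation*}
\end{definition}
\noindent As a function of $\theta$, the likelihood of the working model is proportional to the density of $N\{\mu_\theta,\Sigma_\theta+(W+\lambda I)^{-1}\}$ at $(W+\lambda I)^{-1}(Ww+\lambda z)$. It is therefore exactly the likelihood of a weighted linear mixed model. We take $y$ to be independent of $(z,w)$ given $x$. The Fisher information in the given direction is denoted by $\cI$, with the observed variables as subscripts. Thus we wish to compare $\cI_y$ with $\cI_{z,w}$.

Let $L=(\log n)^{2/3}$. For every constant $C$, both $e^{CL}$ and $\lambda^{-C}$ are $n^{o(1)}$, and $\lambda e^{CL}\to0$. We write $a\lesssim b$ if $a\leq n^{o(1)}b$, where the factor depends only on $p$, the constants in the conditions and the order of any moment involved. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. Under (A), the event $\max_i|x_i|>L$ is negligible, and so is $\max_i|\hx_i|>L$ at $\theta_0$. If $\|X_i\|_q\lesssim b$ for all $i\leq n$ and all $q$, then $\|\max_i|X_i|\|_q\lesssim b$ for all $q$. We use this together with H\"older's inequality without further comment.

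We also need three standard inequalities. If $x$ is Gaussian with covariance $\Omega$, then
\begin{equation} \label{poincare}
\|F(x)-EF(x)\|_q\leq C_q\|\Omega\|^{1/2}\,\||\nabla F(x)|\|_q
\end{equation}
\citep{Pisier1986}. If the pairs $(\eta_i,\eta_i')$ are independent and centered and $A$ is symmetric, then expanding the square gives
\begin{equation} \label{bilinear}
\var(\eta^TA\eta')\leq2\sum\nolimits_{i,j}A_{ij}^2\|\eta_i\|_4^2\|\eta_j'\|_4^2.
\end{equation}
If $0\preceq X\preceq\kappa H$, then $|Xe_i|^2\leq\|X\|X_{ii}$, so that for every matrix $Y$,
\begin{equation} \label{rows}
|Xe_i|\leq\kappa h^{1/2}, \qquad |\diag(XY)|\leq\kappa h^{1/2}\|Y\|_F.
\end{equation}

\section{Information in the side observation} \label{sec_side}
We begin with an exact formula for the score. It is a second order version of the projection identity behind the inequality of \cite{Stam1959}.

\begin{lemma} \label{lem_score}
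Let $D$ be a fixed positive diagonal matrix and let the quadratic polynomial $g$, with Hessian $A$, be the score function of $N(\mu,\Sigma+D^{-1})$. Then the score of $y$ is $E(s\mid y)$, where
\begin{equation*}
s=g(x+D^{-1}\psi)-\tfrac12\sum\nolimits_iA_{ii}D_{ii}^{-2}(\omega_i-D_{ii}).
\end{equation*}
If $D=I$ and (A) holds, then $Es^2\leq CG$ and $\|s\|_4\leq n^CG^{1/2}$. These statements remain true if each $y_i$ is supplemented by an observation $\xi_i\sim N(rx_i,r)$ with $0<r\leq1$, and $\psi_i$ and $\omega_i$ are replaced by $\psi_i+\xi_i-rx_i$ and $\omega_i+r$.
\end{lemma}
\begin{proof}
Let $F(y)$ be bounded and $\Phi(x)=E(F\mid x)$. The derivative of $EF$ is $\dot\mu^TE\nabla\Phi+\frac12\tr(\dot\Sigma E\nabla^2\Phi)$. Writing $\omega=\diag(\omega_i)$, we have $E(F\psi\mid x)=\nabla\Phi$ and $E\{F(\psi\psi^T-\omega)\mid x\}=\nabla^2\Phi$. Let $v=x-\mu+D^{-1}\psi$. Gaussian integration by parts gives
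\begin{equation*}
\begin{aligned}
E(Fv)&=(\Sigma+D^{-1})E\nabla\Phi,\\
E\{F(vv^T-\Sigma-D^{-1}\omega D^{-1})\}&=(\Sigma+D^{-1})(E\nabla^2\Phi)(\Sigma+D^{-1}).
\end{aligned}
\end{equation*}
As $A=(\Sigma+D^{-1})^{-1}\dot\Sigma(\Sigma+D^{-1})^{-1}$ and
\begin{equation*}
s=\dot\mu^T(\Sigma+D^{-1})^{-1}v+\tfrac12\tr\{A(vv^T-\Sigma-D^{-1}\omega D^{-1})\},
\end{equation*}
the derivative of $EF$ equals $E(Fs)$. This proves the first statement.

If $D=I$, then $A=\dot H$. The terms of $s$ which involve $x$ alone have variance at most $G$. The term $\psi^T\{R\dot\mu+\dot H(x-\mu)\}$ is a sum of uncorrelated variables. The coefficient of $\psi_i$ is Gaussian with second moment at most $M_{ii}$, and $J(x_i)$ has bounded moments, so this term has variance at most $C\tr(M)$. The remaining term $\frac12\tr\{\dot H(\psi\psi^T-\omega)\}$ is centered given $x$ and has variance at most $C\|\dot H\|_F^2$ by \eqref{bilinear}. Now apply \eqref{Mtrace}. The bound on $\|s\|_4$ holds because the entries of $R\dot\mu$ and $\dot H$ are at most $(2G)^{1/2}$ in size. The same proof applies to the supplemented observations.
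\end{proof}

Adding a weak Gaussian observation is a familiar device in the study of high dimensional posteriors \citep[e.g.][]{Barbier2019}. We need to show that it adds little Fisher information. To do so, we reveal it gradually, as in stochastic localization \citep{Eldan2013}.

\begin{lemma} \label{lem_side}
If (A) and (B) hold, then $0\leq\cI_{y,z}-\cI_y\leq\lambda e^{CL}G$ for large $n$.
\end{lemma}
\begin{proof}
Let $\xi_r=rx+B_r$, where $B$ is an independent standard Brownian motion in $\mathbb{R}^n$, and take $z=\xi_\lambda/\lambda$. In this proof, a subscript $r$ denotes conditioning on $(y,\xi_r)$.

First we show that $\|\cov_r(x)\|\leq e^{CL}$ outside a negligible event, uniformly in $0<r\leq\lambda$. Let $\delta=n^{-\alpha/2}$ and $\cB=\{u:\max_i|u_i-\tilde x_i(y)|\leq\delta\}$. Outside a negligible event, we have $x\in\cB$, $\max_i|x_i|\leq L$ and
\begin{equation} \label{events}
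\max_i\int_{|v-x_i|\leq2\delta}|\partial_v\omega(y_i,v)|\,dv\leq\delta^{1/2}, \qquad
\|H^{1/2}\{\omega-J(x)\}H^{1/2}\|\leq\delta^{1/2}.
\end{equation}
Only the last assertion requires more than a moment bound and a union bound. Given $x$, the matrix is a sum of independent centered matrices $X_i$, with $\|\sum_iX_i^2\|\leq h\max_i\{\omega_i-J(x_i)\}^2$. For fixed symmetric $X_i$ and independent random signs, $P(\|\sum_i\pm X_i\|\geq t)\leq2n\exp\{-t^2/(2\|\sum_iX_i^2\|)\}$ \citep[Theorem 4.1]{Tropp2012}. By symmetrization, all $L^q$ norms of the operator norm in \eqref{events} are $\lesssim\delta$, which suffices.

Since $H^{-1}=\Sigma^{-1}+I$, these bounds imply that for all $u\in\cB$,
\begin{equation*}
\Sigma^{-1}+\diag\{\omega(y_i,u_i)\}\succeq\{e^{-C_1(1+L)}-2\delta^{1/2}\}H^{-1}\succeq e^{-CL}I.
\end{equation*}
This is a statement about $y$ alone. When it holds, the law of $x$ given $(y,\xi_r)$ and $x\in\cB$ has covariance at most $e^{CL}I$ by the Brascamp--Lieb inequality, and its mean lies in $\cB$. Therefore
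\begin{equation*}
\|\cov_r(x)\|\leq e^{CL}+E_r\{(|x-\tilde x|+n^{1/2}\delta)^2;\,x\notin\cB\}.
\end{equation*}
The last term has expectation $O(n^{-k})$ for every $k$, which proves the claim.

Let $s_x$ be the score of $x$. The score of $(y,\xi_r)$ is the martingale $E_rs_x$. By the filtering equation \citep[Theorem 8.1]{Liptser2001}, its differential is $\cov_r(x,s_x)^Td\tilde B_r$, where $\tilde B$ is the innovation Brownian motion. Hence
\begin{equation} \label{innov}
\cI_{y,z}-\cI_y=\int_0^\lambda E|\cov_r(x,s_x)|^2\,dr.
\end{equation}
By Lemma \ref{lem_score} with $D=I$, we have $E_rs_x=E_rs$. The posterior density depends on $\xi_r$ through the factor $\exp(\xi_r^Tx-r|x|^2/2)$, so both sides are smooth in $\xi_r$ for almost all $y$. Differentiating in $\xi_r$,
\begin{equation*}
\cov_r(x,s_x)=\cov_r(x,s)+E_r(R\dot\mu+\dot Hv), \qquad v=x-\mu+\psi+\xi_r-rx.
\end{equation*}
As $Evv^T\preceq CR^{-1}$, the second term has mean square at most $CG$. The first satisfies $|\cov_r(x,s)|^2\leq\|\cov_r(x)\|E_rs^2$. Its mean square is at most $e^{CL}G$, because the negligible event contributes $o(G)$ by the bound on $\|s\|_4$ and $\|\cov_r(x)\|\leq E_r|x|^2$. The result follows from \eqref{innov}.
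\end{proof}

\section{Fisher information} \label{sec_info}
In this section, we condition on $z$. Then $x\sim N(m,\Omega)$ and $w\sim N(m,V^{-1})$, where
\begin{equation*}
\Omega=(\Sigma^{-1}+\lambda I)^{-1}, \qquad m=\mu+\lambda\Omega(z-\mu), \qquad V=(\Omega+W^{-1})^{-1}.
\end{equation*}
Note that $\Omega\preceq H/\lambda$, that $m=\hx$ at $\theta_0$, and that $W$ does not depend on $\theta$. Let the quadratic polynomial $g_\theta$ be the score function of $w$ given $z$. Its Hessian is $V\dot\Omega V$, its gradient at $m$ is $V\dot m$, and its conditional variance is $\cI_{w|z}=\dot m^TV\dot m+\frac12\tr\{(V\dot\Omega)^2\}$.

\begin{property} \label{prop_alg}
Let $T=I+(1-\lambda)\Omega$, so that $\|T\|\leq1/\lambda$, and let $\chi=R\dot\mu+\lambda\dot HT(z-\mu)$.
\begin{enumerate}[(i)]
\item $\dot\Omega=T\dot HT$, $\dot m=T\chi$ and $E_\theta\chi\chi^T\preceq M$.
\item $\cI_{w|z}\leq\chi^T(\Sigma+W)\chi+\frac12\tr[\{\dot H(\Sigma+W)\}^2]$.
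\item If (A) and (C) hold and $\max_i|\hx_i|\leq L$, then both $X=\dot\Omega$ and $X=V\dot\Omega V$ satisfy $\|X\|_F\lesssim G^{1/2}$ and $|\diag X|\lesssim n^{-\alpha/2}G^{1/2}$.
\end{enumerate}
\end{property}
\begin{proof}
We have $I-\lambda\Omega=(I+\lambda\Sigma)^{-1}=TR$. Hence $\dot\Omega=TR\dot\Sigma RT$ and $\dot m=TR\dot\mu+\lambda\dot\Omega(z-\mu)$. The vector $\lambda T(z-\mu)$ has covariance $\lambda TR^{-1}\preceq R^{-1}$, which proves (i).

For any vector $a$, $a^TVa$ is the minimum of $a_1^T\Omega^{-1}a_1+a_2^TWa_2$ over $a_1+a_2=a$. The choice $a_2=T^{-1}a$ gives $TVT\preceq\Omega+W\preceq\Sigma+W$, and (ii) follows.

Let $\Gamma=(\Omega^{-1}+W)^{-1}\preceq H/\lambda$. Then
\begin{equation} \label{VGamma}
V=W-W\Gamma W, \qquad VT=W+W\Gamma\{(1-\lambda)I-W\}.
\end{equation}
Since $\|W\|\lesssim1$, (iii) follows by expanding $T\dot HT$ and $(VT)\dot H(VT)^T$, and applying \eqref{rows} to each term which contains $\Omega$ or $\Gamma$.
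\end{proof}

We now compare $w$ with two vectors built from $y$. The first has the same mean and covariance as $w$ given $(x,z)$. The second is a function of $(y,z)$.

\begin{definition}
Let $\wo=x+\zeta$, where $\zeta_i=\{W_{ii}J(x_i)\}^{-1/2}\psi_i$. Let $\hw_i=\hx_i+\psi(y_i,\hx_i)/W_{ii}-\beta_i$, where $\beta=\beta(z)$ is chosen so that $E_{\theta_0}(\hw\mid z)=\hx$. Let $\rho=n^{-\alpha/8}$. The pair $(z,\theta)$ is admissible if
\begin{equation*}
\max_i|\hx_i|\leq L, \qquad \max_i|m_i-\hx_i|\leq\rho, \qquad |m-\hx|\leq\lambda^{-2}, \qquad |E_\theta(\hw-x\mid z)|\leq\rho.
\end{equation*}
For a quadratic polynomial $g$ with Hessian $A$, let $N(g)=|\nabla g(\hx)|+\|A\|_F$ and $\epsilon(g)=\rho N(g)+|\diag A|$.
\end{definition}
\noindent At $\theta=\theta_0$, only the first requirement is a restriction.

\begin{lemma} \label{lem_key}
Suppose that (A) holds and $(z,\theta)$ is admissible. Let $g$ and $g'$ be quadratic polynomials and let $\dot\ell$ be the score of $y$ given $z$. With all moments taken under $\theta$ given $z$,
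\begin{enumerate}[(i)]
\item $\var\{g(\hw)-g(\wo)\}\lesssim\epsilon(g)^2$;
\item $Eg(\wo)=Eg(w)$, $\var\, g(\wo)\lesssim N(g)^2$, $\big|\|g(\wo)\|_2-\|g(w)\|_2\big|\lesssim\epsilon(g)$ and
\begin{equation*}
|\cov\{g(\wo),g'(\wo)\}-\cov\{g(w),g'(w)\}|\lesssim\epsilon(g)N(g')+N(g)\epsilon(g');
\end{equation*}
\item $\|\dot\ell-g_\theta(\wo)\|_2\lesssim\epsilon(g_\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) with $\hw$ replaced by $v$, where $v$ is either $\hw$ or $x+W^{-1}\psi$. Write $v=x+b(x)+\eta$, where $b_i$ is a function of $x_i$ and the $\eta_i$ are independent and centered given $x$. Let $\tau_i(x_i)=\var(\eta_i\mid x)$. For all $q$,
\begin{equation} \label{sitebounds}
\|\zeta_i\|_q+\|\tau_i'(x_i)\|_q\lesssim1, \qquad \|\eta_i-\zeta_i\|_q+\|b_i'(x_i)\|_q\lesssim\rho, \qquad |Eb|\leq\rho.
\end{equation}
Indeed, $x_i-\hx_i$ is Gaussian with $\|x_i-\hx_i\|_q\lesssim\rho$, so every function of at most exponential growth in $(x_i,\hx_i)$ has $L^q$ norm $\lesssim1$. By regularity, $\psi(y_i,\hx_i)-\psi_i$ and $J(x_i)-W_{ii}$ have $L^q$ norm $\lesssim\rho$, which gives the bound on $\eta_i-\zeta_i$. For the second choice of $v$, we have $b=0$. For the first,
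\begin{equation} \label{bprime}
b_i'(u)=W_{ii}^{-1}\int\psi(y,\hx_i)\,\partial_up(y\mid u)\,dy-1.
\end{equation}
This vanishes at $u=\hx_i$, and its derivative grows at most exponentially in $(u,\hx_i)$. Thus \eqref{sitebounds} holds.

As $\|\Omega\|\lesssim1$, \eqref{poincare} gives $\|a^Tb\|_q\lesssim\rho|a|$ for every fixed vector $a$. Applying this to the rows of $A$, and arguing similarly for $\nabla g(x)=\nabla g(\hx)+A(x-\hx)$, we obtain
\begin{equation} \label{Ab}
\||Ab|\|_q\lesssim\rho N(g), \qquad \||\nabla g(x)|\|_q\lesssim N(g).
\end{equation}
Now
\begin{equation*}
g(v)-g(\wo)=g(x+b)-g(x)+(Ab)^T\eta+\nabla g(x)^T(\eta-\zeta)+\tfrac12(\eta-\zeta)^TA(\eta+\zeta).
\end{equation*}
By \eqref{bilinear}, \eqref{sitebounds} and \eqref{Ab}, the variance of this expression given $x$ has expectation $\lesssim\rho^2N(g)^2$. Its mean given $x$ is $g(x+b)-g(x)+\frac12\sum_iA_{ii}\{\tau_i(x_i)-W_{ii}^{-1}\}$, whose $i$th partial derivative is
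\begin{equation*}
b_i'(x_i)\{\nabla g(x)+Ab\}_i+(Ab)_i+\tfrac12A_{ii}\tau_i'(x_i).
\end{equation*}
By \eqref{poincare}, this mean has variance $\lesssim\epsilon(g)^2$. This proves (i) for both choices of $v$.

For (ii), subtract $\frac12\sum_iA_{ii}(\zeta_i^2-W_{ii}^{-1})$ from $g(x+\zeta)$. The subtracted term is centered and has $L^2$ norm $\lesssim|\diag A|$. What remains is affine in each $\zeta_i$, and we call it the multilinear part of $g$. The means and covariances of multilinear parts do not change if $\zeta$ is replaced by $w-x$, since given $x$ both vectors have independent centered entries with variances $W_{ii}^{-1}$. Together with $\var\,g(w)\lesssim N(g)^2$, this gives (ii).

For (iii), apply Lemma \ref{lem_score} given $z$, with $D=W$ and $A$ the Hessian of $g_\theta$. The sum $\sum_iA_{ii}W_{ii}^{-2}\omega_i$ has variance $\lesssim|\diag A|^2$, by conditional independence and \eqref{poincare}. Both $s$ and $g_\theta(\wo)$ are centered, so the second case of (i) gives $\|s-g_\theta(\wo)\|_2\lesssim\epsilon(g_\theta)$. By the first case, $F=g_\theta(\hw)-Eg_\theta(\hw)$ satisfies $\|F-g_\theta(\wo)\|_2\lesssim\epsilon(g_\theta)$. As $F$ is a function of $(y,z)$ and $\dot\ell=E(s\mid y,z)$, we have $\|\dot\ell-F\|_2\leq\|s-F\|_2$, and (iii) follows.
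\end{proof}

\begin{theorem} \label{thm_info}
Suppose that $p$ is regular, that (A) and (B) hold at $\theta_0$, and that the direction $(\dot\mu,\dot\Sigma)\neq0$ satisfies (C). Then $\cI_y/\cI_{z,w}\to1$ at $\theta_0$, uniformly over all means, covariance matrices and directions which satisfy these conditions.
\end{theorem}
\begin{proof}
We have $\cI_{y,z}=\cI_z+E\cI_{y|z}$ and $\cI_{z,w}=\cI_z+E\cI_{w|z}$. If $\max_i|\hx_i|\leq L$, then Lemma \ref{lem_key} and Property \ref{prop_alg} give
\begin{equation*}
|\cI_{y|z}^{1/2}-\cI_{w|z}^{1/2}|\lesssim\epsilon(g_{\theta_0})\lesssim\rho(|\dot m|+G^{1/2}),
\end{equation*}
and $E|\dot m|^2\lesssim G$. The complementary event is negligible. Both conditional informations have $L^2$ norm at most $n^CG$, by Lemma \ref{lem_score} for the supplemented observations and Property \ref{prop_alg}(ii). Hence
\begin{equation} \label{close}
|\cI_{y,z}^{1/2}-\cI_{z,w}^{1/2}|\lesssim\rho G^{1/2}.
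\end{equation}
Outside the same negligible event, $W\succeq\kappa I$ with $\kappa=e^{-C_1(1+L)}$, and $\cI_{w|z}$ is increasing in $W$. If $W$ is replaced by a nonrandom $D$, then $\cI_z+E\cI_{w|z}$ becomes $\cG(D+\lambda I)$. Thus
\begin{equation} \label{lower}
\cI_{z,w}\geq\cG(\kappa I)-O(G/n)\geq e^{-CL}G.
\end{equation}
Combining \eqref{close}, \eqref{lower} and Lemma \ref{lem_side}, the result follows from $\lambda e^{CL}\to0$.
\end{proof}

For regression and scale parameters, the side observation can be removed from the answer.

\begin{corollary} \label{cor_pql}
Let $\mu=X\beta$ and $\Sigma=\sigma^2\Sigma_0$. Suppose that $p$ is regular, that (A) and (B) hold and that $\sum_iH_{ii}^2\leq Kn^{-\alpha}\tr(H^2)$. Then the Fisher information matrix of $y$ for $(\beta,\log\sigma)$ lies, in the positive semidefinite order, between $1-o(1)$ and $1+o(1)$ times
\begin{equation*}
E\begin{bmatrix}X^TS^{-1}X&0\\0&2\tr\{(S^{-1}\Sigma)^2\}\end{bmatrix}, \qquad S=\Sigma+J(x)^{-1}.
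\end{equation*}
\end{corollary}
\begin{proof}
Every direction has $\dot\Sigma=\tau\Sigma$ for some $\tau$. Then $\dot H=\tau RH$ and $\tau^2\tr(H^2)\leq2G$, so (C) holds. It suffices to show that $\cI_{z,w}/E\cG\{J(x)\}\to1$. By the identity for nonrandom weights used in \eqref{lower},
\begin{equation*}
\cI_{z,w}-E\cG(W+\lambda I)=E\,\tr\{V(\dot m\dot m^T-E\dot m\dot m^T)\}.
\end{equation*}
The vectors $\dot m$ and $\hx$ are jointly Gaussian with cross-covariance $Y=\lambda\dot\Omega\Sigma=\lambda\tau T^2H^2$, and $\partial V/\partial\hx_k=J'(\hx_k)W_{kk}^{-2}Ve_ke_k^TV$. By Gaussian integration by parts, the right side equals
\begin{equation*}
E\sum\nolimits_kJ'(\hx_k)W_{kk}^{-2}(VY)_{kk}\{V(\dot m+E\dot m)\}_k.
\end{equation*}
From \eqref{rows}, $|\diag(VY)|\leq\lambda^{-1}\|W\|h^{1/2}|\tau|\|H\|_F$. The last display is therefore $\lesssim h^{1/2}G$ in size, which is $o(\cI_{z,w})$ by \eqref{lower}.

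Outside a negligible event, $(W_{ii}+\lambda)/J(x_i)=1+o(1)$ uniformly in $i$, and hence $\cG(W+\lambda I)/\cG\{J(x)\}=1+o(1)$. The negligible event contributes $O(G/n)$ to both expectations, since $\cG(D)\leq(1+\|D\|)^2G$.
\end{proof}

\begin{remark}
Neither (B) nor (C) can be omitted from Theorem \ref{thm_info}. For Bernoulli observations with $\mu=0$, $\Sigma=I/n$ and $\dot\Sigma=I$, (A) and (B) hold. However, $y$ is a sequence of fair coin tosses whatever the latent variance, so $\cI_y=0<\cI_{z,w}$. Next let $p(y\mid u)\propto\exp\cos(y-u)$ on the circle, $\mu=0$, $\Sigma=\bone\bone^T+I/n$, $\dot\mu=\bone$ and $\dot\Sigma=0$. Then (A) and (C) hold and $\cI_{z,w}\to1$. But $y$ depends on the common standard normal component of $x$ only modulo $2\pi$, so $\cI_y$ is bounded by a constant less than one.
\end{remark}

\section{Equivalence of experiments} \label{sec_equiv}
The Le Cam distance between two experiments on the same parameter set is the infimum of those $\delta$ for which each can be mapped to the other by a Markov kernel not depending on $\theta$, with total variation error at most $\delta$ for all $\theta$. If it tends to zero, the same risks are asymptotically attainable in both for uniformly bounded losses. We first present a comparison of Gaussian laws.

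\begin{lemma} \label{lem_compare}
Consider a continuously differentiable path of nondegenerate Gaussian laws, indexed by $t\in[0,1]$, with Fisher information $\cI_t$ and length $\Lambda=\int_0^1\cI_t^{1/2}dt$. For every polynomial $g$ of degree at most two, $E_rg^2\leq e^{9\Lambda}E_tg^2$ for all $r$ and $t$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality and Gaussian hypercontractivity, $|\partial_tE_tg^2|\leq(E_tg^4)^{1/2}\cI_t^{1/2}\leq9\,\cI_t^{1/2}E_tg^2$.
\end{proof}

\begin{theorem} \label{thm_equiv}
Let $\Theta$ be the closed unit ball of $\mathbb{R}^d$, with $d$ fixed and center $\theta_0=0$, and let $\theta\mapsto(\mu_\theta,\Sigma_\theta)$ be continuously differentiable. Suppose that $p$ is regular, and that (A)--(D) and $G\leq K$ hold at every $\theta\in\Theta$ and in every unit direction. Then the Le Cam distance between model \eqref{model} and the working model on $\Theta$ tends to zero. Moreover, for each $\theta$, the log likelihood ratio of $y$ for $\theta$ against $0$ differs by $o_{P_0}(1)$ from that of the working model evaluated at $(z,\wo)$.
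\end{theorem}
\begin{proof}
Fix $\theta$, and let a subscript $t\in[0,1]$ refer to the parameter $t\theta$. We write $f_t$ for densities. By Fubini's theorem, they are absolutely continuous in $t$ at almost every point.

\emph{Step 1: typical values of $z$.} The law of $z$ is Gaussian with $\cI_z=\cG(\lambda I)\leq K$. By Lemma \ref{lem_compare}, under any parameter in $\Theta$ the $\hx_i$ are Gaussian with bounded second moments, so that the $W_{ii}$ have bounded moments, and $\chi_t$ is Gaussian with $E\chi_t\chi_t^T\preceq CM_t$. Property \ref{prop_alg}(ii) and \eqref{Mtrace} then give
\begin{equation} \label{Iwbound}
E\,\cI_{w|z,t}\leq C.
\end{equation}
Hence the length $\Lambda(z)=\int_0^1\cI_{w|z,t}^{1/2}\,dt$ is bounded in probability under any parameter. By (D), \eqref{rows} and $\dot m=\chi+(1-\lambda)\Omega\chi$, we also have $\|\dot m_{t,i}\|_q\lesssim n^{-\alpha/2}$ and $E|\dot m_t|\leq C/\lambda$. Thus, with probability tending to one,
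\begin{equation} \label{good}
\max_i|\hx_i|\leq L, \qquad \max_i\int_0^1|\dot m_{t,i}|\,dt\leq n^{-\alpha/4}, \qquad \int_0^1|\dot m_t|\,dt\leq\lambda^{-2}.
\end{equation}

For such $z$, every pair $(z,t\theta)$ is admissible when $n$ is large. Only the last requirement needs checking. With $b$ as in \eqref{bprime}, $E_t(\hw-x\mid z)=E_t(b\mid z)$ vanishes at $t=0$, and its $i$th entry has derivative $\dot m_iE_t(b_i'\mid z)+\frac12\dot\Omega_{ii}E_t(b_i''\mid z)$. The two expectations are $\lesssim n^{-\alpha/4}$ and $\lesssim1$ in size. By \eqref{good} and Property \ref{prop_alg}(iii), $|E_t(b\mid z)|\lesssim n^{-\alpha/4}$, which is eventually less than $\rho$. The same bounds give
\begin{equation} \label{integrals}
\int_0^1N(g_t)\,dt\lesssim1, \qquad \int_0^1\epsilon(g_t)\,dt\lesssim\rho.
\end{equation}
In Steps 2 and 3, we condition on a value of $z$ which satisfies \eqref{good} and $\Lambda(z)\leq\Lambda_0$, where $\Lambda_0$ is an arbitrary constant. All bounds are uniform in such $z$.

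\emph{Step 2: the likelihood ratio given $z$.} Let $\ell_t=\log\{f_t(y\mid z)/f_0(y\mid z)\}$, and let the quadratic polynomial $S_t=\int_0^tg_r\,dr$ be the corresponding log likelihood ratio function of $w$. We show that
\begin{equation} \label{expansion}
\sup_t|\ell_t-S_t(\wo)|=o_{P_0}(1), \qquad \sup_t|S_t(\wo)|=O_{P_0}(1).
\end{equation}
The second assertion holds because Lemmas \ref{lem_key}(ii) and \ref{lem_compare} give $\int_0^1E_0|g_r(\wo)|\,dr\leq\Lambda_0e^{5\Lambda_0}+o(1)$.

Define the bias $\kappa(t,r)=E_tg_r(\hw)-E_tg_r(w)$. It may be large, but it hardly depends on $t$. Indeed, by the three parts of Lemma \ref{lem_key},
\begin{equation*}
|\partial_t\kappa(t,r)|=|\cov_t\{g_r(\hw),\dot\ell_t\}-\cov_t\{g_r(w),g_t(w)\}|\lesssim\epsilon(g_r)N(g_t)+N(g_r)\epsilon(g_t).
\end{equation*}
By \eqref{integrals}, $\int_0^1|\kappa(r,r)-\kappa(0,r)|\,dr\lesssim\rho$. Consider the statistic $U_t=\int_0^t\{g_r(\hw)-\kappa(r,r)\}\,dr$. Since $\kappa(0,r)=E_0\{g_r(\hw)-g_r(\wo)\}$ and $\kappa(t,t)=E_tg_t(\hw)$, Lemma \ref{lem_key} yields
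\begin{equation} \label{U}
E_0\sup_t|U_t-S_t(\wo)|\lesssim\rho, \qquad \int_0^1E_t|\dot\ell_t-\dot U_t|\,dt\lesssim\rho.
\end{equation}

Let $t^*$ be the first $t$ at which $|\ell_t-U_t|=1$, with $t^*=1$ if there is none. On the event $\inf_tU_t\geq-k$, we have $f_0(y\mid z)\leq e^{k+1}f_t(y\mid z)$ for $t\leq t^*$. Therefore
\begin{equation*}
E_0\left(\int_0^{t^*}|\dot\ell_t-\dot U_t|\,dt;\ \inf_tU_t\geq-k\right)\leq e^{k+1}\int_0^1E_t|\dot\ell_t-\dot U_t|\,dt\to0.
\end{equation*}
If the integral on the left is less than one, then $t^*=1$ and the integral bounds $\sup_t|\ell_t-U_t|$. As $\sup_t|U_t|$ is bounded in probability and $k$ is arbitrary, \eqref{expansion} follows from \eqref{U}.

\emph{Step 3: replacing $\wo$ by $w$.} We use Lindeberg's method for multilinear polynomials \citep[see][]{Mossel2010}. Let $A$ be the Hessian of $S_1$ and $a_i=|\partial_iS_1(\hx)|+|Ae_i|$. From \eqref{VGamma},
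\begin{equation*}
A=V_0-V_1=W(\Gamma_1-\Gamma_0)W, \qquad \nabla S_1(\hx)=(W-W\Gamma_1W)(m_1-\hx).
\end{equation*}
Thus $\max_ia_i\lesssim\rho$ by \eqref{rows} and \eqref{good}, while $\sum_ia_i^2\lesssim1$ and $|\diag A|\lesssim\rho$ by \eqref{integrals}. The last bound allows us to replace $S_1$ by its multilinear part.

Given $x$, replace the $\zeta_i$ by the Gaussian variables $w_i-x_i$, one at a time. At the $i$th step, the coefficient of the variable being replaced is conditionally independent of it, and has $L^q$ norm $\lesssim a_i$ under $P_0$. The first two conditional moments agree. For a test function with bounded derivatives up to order three, Taylor's formula shows that its expectation changes in total by $\lesssim\sum_ia_i^3\lesssim\rho$. The same argument applies jointly to finitely many values of $\theta$.

\emph{Step 4: removing $z$.} By Lemma \ref{lem_compare}, $E_0\sup_t|\log\{f_t(z)/f_0(z)\}|\leq C$. With Step 1 and \eqref{expansion}, this shows that $\sup_t|\log\{f_t(y,z)/f_0(y,z)\}|$ is bounded in $P_0$-probability. On the event that it is at most $k$, the integral $\int_0^1|\partial_t\log f_t(z\mid y)|\,dt$ has $P_0$-expectation at most
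\begin{equation*}
e^k\int_0^1E_t|\partial_t\log f_t(z\mid y)|\,dt\leq e^k\int_0^1(\cI_{y,z,t}-\cI_{y,t})^{1/2}\,dt,
\end{equation*}
which tends to zero by Lemma \ref{lem_side}. Hence the log likelihood ratios of $y$ and of $(y,z)$ differ by $o_{P_0}(1)$, and
\begin{equation*}
\log\frac{f_1(y)}{f_0(y)}=\log\frac{f_1(z)}{f_0(z)}+S_1(\wo)+o_{P_0}(1).
\end{equation*}
This is the second statement of the theorem.

\emph{Step 5: the Le Cam distance.} Take a finite subset of $\Theta$ containing $0$. By Steps 3 and 4, the vectors of likelihood ratios of the two models have the same weak limits under $P_0$ along subsequences. By Lemma \ref{lem_compare} and Step 1, the log likelihood ratio of the working model is also bounded in probability under $P_\theta$, so these limits have mean one. The two sequences of experiments thus have the same weak limits. For a finite parameter set, weak convergence is equivalent to convergence in Le Cam distance \citep[Chapter 2]{LeCam2000}, so the distance between them tends to zero on this subset.

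Finally, both models have bounded Fisher information on $\Theta$, by Lemma \ref{lem_score} and the argument for \eqref{Iwbound}. In each, the total variation distance between the laws at $\theta$ and $\theta'$ is therefore at most $C|\theta-\theta'|$. Passing to finer finite nets of $\Theta$ completes the proof.
\end{proof}

\begin{corollary} \label{cor_univ}
Consider two regular densities with the same function $J$, both satisfying (B). Under the conditions of Theorem \ref{thm_info}, the ratio of the Fisher informations of the two models tends to one. Under those of Theorem \ref{thm_equiv}, their Le Cam distance tends to zero. If $J$ is constant, one of the two models may be taken to be $y\sim N(\mu_\theta,\Sigma_\theta+J^{-1}I)$.
\end{corollary}
\begin{proof}
The two densities have the same working model. The density of $N(u,1/J)$ is regular and satisfies (B) by Property \ref{prop_B}.
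\end{proof}

\section{Application to AR(1) process with non-Gaussian observations} \label{sec_ar}
Let $x$ be a stationary AR(1) process with mean $\mu$, now a scalar, coefficient $\phi\in(0,1)$ and innovation variance $\sigma^2$. For $\gamma\geq0$, let $Q_\gamma$ be the tridiagonal matrix with off-diagonal elements $-1$ and diagonal $(d_\gamma,c_\gamma,\dots,c_\gamma,d_\gamma)$, where $c_\gamma=(1+\gamma+\phi^2)/\phi$ and $d_\gamma=(1+\gamma)/\phi$. These are the matrices inverted by \cite{Tan2018}, and
\begin{equation} \label{ARH}
\Sigma=(\sigma^2/\phi)Q_0^{-1}, \qquad H=(\sigma^2/\phi)Q_{\sigma^2}^{-1}.
\end{equation}
The explicit inverse shows that, on each side of the diagonal, a row of $Q_\gamma^{-1}$ is a combination of two geometric sequences. These vary slowly when $c_\gamma$ is close to 2. The next lemma shows that such a sequence cannot concentrate on one index.

\begin{lemma} \label{lem_flat}
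Suppose that $f_0,\dots,f_k$ satisfy a linear recurrence of order $j$ with constant coefficients, whose characteristic roots lie in $[e^{-1/k},e^{1/k}]$. Then $f_0^2\leq C_jk^{-1}\sum_{i=0}^kf_i^2$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Then $f_i=F(i/k)$, where $F$ solves a linear differential equation of order $j$ with constant coefficients and characteristic roots in $[-1,1]$. The solutions of all such equations with initial data of norm one form a compact subset of $C^1[0,1]$ which does not contain zero. Hence $\max F^2+\max F'^2\leq C_j\int_0^1F^2$. For large $k$, this also shows that the integral is at most twice its Riemann sum.
\end{proof}

\begin{theorem} \label{thm_ar}
Suppose that $|\mu|\leq K$, $\sigma^2/(1-\phi^2)\leq K$ and $1-\phi\leq Kn^{-\alpha}$, where $0<\alpha\leq1$. Then (A), (C) and (D) hold in every direction of $(\mu,\sigma,\phi)$, with $\alpha/2$ in place of $\alpha$ and a larger constant $K$.
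\end{theorem}
\begin{proof}
Let $(\cD_\gamma f)_j=c_\gamma f_j-f_{j-1}-f_{j+1}$, $\cD=\cD_{\sigma^2}$ and $c=c_{\sigma^2}$. By \eqref{ARH}, for any vector $a$, we have $\cD Ha=(\sigma^2/\phi)a$ and $\cD_0R^{-1}a=\cD a$ at the indices $2,\dots,n-1$. Differentiating the first identity and applying $\cD$ again gives $\cD^2\dot Ha=\mathcal{E}a$ at $3,\dots,n-2$, where $\mathcal{E}$ is a three-point operator with constant coefficients. These operators commute. With $M_0=\dot HR^{-1}\dot H$, it follows that
\begin{equation*}
\cD^4\cD_0M_0a=\mathcal{E}^2\cD a \quad\text{at } 6,\dots,n-5.
\end{equation*}
For $a=e_i$, the right side vanishes beyond $i+3$. Also $\cD R\bone$ is constant. Consequently, the entries with indices $i,\dots,n$ of each of the vectors $He_i$, $\dot He_i$, $M_0e_i$ and $R\bone$ are annihilated by the first difference of $\cD^4\cD_0$.

This recurrence has order 11. Its roots are $1$, $\phi^{\pm1}$ and $r_\pm=\{c\pm(c^2-4)^{1/2}\}/2$, and $|\log\phi|\leq\log r_+\leq(c-2)^{1/2}$. Let $k$ be the integer part of $\min\{(c-2)^{-1/2},(n-1)/2\}$. Since $c-2=\{(1-\phi)^2+\sigma^2\}/\phi=O(n^{-\alpha})$, we have $1/k=O(n^{-\alpha/2})$. By symmetry under reversal of the indices, we may assume that $i+k\leq n$. Lemma \ref{lem_flat} gives $f_i^2\leq C|f|^2/k$ for each of the four vectors. Using $|Xe_i|^2\leq\|X\|X_{ii}$ for $X=H$ and $X=M_0$,
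\begin{equation*}
H_{ii}\leq\frac Ck, \qquad |\diag\dot H|^2\leq\frac Ck\|\dot H\|_F^2, \qquad M_{ii}\leq\frac Ck\tr(M).
\end{equation*}
The result follows from \eqref{Mtrace}.
\end{proof}

Thus Theorems \ref{thm_info} and \ref{thm_equiv} apply to persistent count, binary, volatility and duration series, with $\mu$, $\sigma$ and $\phi$ all unknown. This includes the local to unity case, in which $n(1-\phi)$ is bounded.

We now return to the choice of parametrization. Following \cite{Tan2017}, take $x^*=(x-\mu\mathbf{w})/\sigma^a$ as the missing data, where $a\in\mathbb{R}$ and $\mathbf{w}\in\mathbb{R}^n$ are nonrandom. Let $\cI_{\rm obs}$ and $\cI_{\rm aug}$ be the Fisher information matrices of $y$ and $(y,x^*)$ for whichever of $\mu$, $\sigma$ and $\phi$ are unknown. We call the smallest eigenvalue of $\cI_{\rm aug}^{-1}\cI_{\rm obs}$ the \emph{speed} of the parametrization. It is one minus the convergence rate of the EM algorithm \citep{Dempster1977}, computed with expected information.

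\begin{corollary} \label{cor_em}
In the setting of Theorem \ref{thm_ar}, suppose that $p$ is regular, (B) holds and $J$ is constant. Let $\gamma=J\sigma^2$ and $\mathbf{w}^{\rm opt}=\bone-(\gamma/\phi)Q_\gamma^{-1}\bone$.
\begin{enumerate}[(i)]
\item The Fisher informations of $y$ for $\mu$ and for $\log\sigma$ are $\{1+o(1)\}J\bone^T\mathbf{w}^{\rm opt}$ and $\{2+o(1)\}(\gamma/\phi)^2\tr(Q_\gamma^{-2})$.
\item Uniformly in $(a,\mathbf{w})$, the speed is $1+o(1)$ times its value in the Gaussian AR(1) plus noise model with noise variance $1/J$.
\item If only $\mu$ is unknown, the speed at $\mathbf{w}^{\rm opt}$ tends to one.
\end{enumerate}
\end{corollary}
\begin{proof}
By Corollary \ref{cor_univ} and Theorem \ref{thm_ar}, $\cI_{\rm obs}$ lies between $1\pm o(1)$ times the information matrix of the Gaussian model. Since $\Sigma(\Sigma+J^{-1}I)^{-1}=(\gamma/\phi)Q_\gamma^{-1}$, this gives (i).

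The score of $(y,x^*)$ is the score of $x^*$ plus $\sum_i\psi_i\nabla_\theta x_i$, where the gradient is taken at fixed $x^*$. The two terms are uncorrelated, and the second has covariance $J\sum_iE(\nabla_\theta x_i\nabla_\theta x_i^T)$. Hence $\cI_{\rm aug}$ is exactly the same as in the Gaussian model, and (ii) follows.

For $\mu$ alone, $\cI_{\rm aug}=J|\mathbf{w}|^2+(\bone-\mathbf{w})^T\Sigma^{-1}(\bone-\mathbf{w})$. At $\mathbf{w}^{\rm opt}$ this equals $J\bone^T\mathbf{w}^{\rm opt}$, so (iii) follows from (i).
\end{proof}

The vector $\mathbf{w}^{\rm opt}$ is the one found for Gaussian noise by \cite{Tan2017}. Closed forms for it and for $\tr(Q_\gamma^{-2})$ are given by \cite{Tan2018}. By Corollary \ref{cor_em}, they are asymptotically exact for the persistent stochastic volatility model, with signal-to-noise ratio $\gamma=\sigma^2/2$.

\section{Conclusion}
We have shown that, under conditions (A)--(D), a latent Gaussian model with a regular observation density has asymptotically the same Fisher information and the same local decision theory as a weighted linear mixed model. For the common observation densities, these conditions involve only the latent mean and covariance matrix, and they hold for persistent autoregressions with bounded mean and variance. The results have some limits. The equivalence is local, the observation density is known, and the leverages must decrease polynomially. We do not claim that estimators based on the Laplace approximation are efficient, since the bias $\kappa$ in the proof of Theorem \ref{thm_equiv} need not be small and has to be subtracted. Finding a fast way to compute this correction would be a natural next step.

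\end{document}
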